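\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\w{\mathbf{w}}
\def\bo{\mathbf{o}}\def\by{\bar{\mathbf{y}}}\def\bB{\bar B}
\def\cS{\mathcal{S}}\def\cN{\mathcal{N}}\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}\def\cP{\mathcal{P}}\def\Hess{\mathcal{H}}
\def\Sopt{\cS^{\mathrm{opt}}}\def\Exp{\operatorname{Exp}}
\def\rd{\mathrm{d}}\def\br{\mathbb{R}}\def\vp{\varphi}\def\eps{\varepsilon}

\title{Curvature and the Optimal Multiplier Schedule\\ in Riemannian Bilevel Descent Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

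\begin{document}
\maketitle

\begin{abstract}
Riemannian Bilevel Descent Aggregation selects an optimistic solution by adding a multiple of the upper-level gradient to each lower-level step.
Its known rates have exponents that do not depend on the curvature.
We ask whether this remains true for the best choice of the multipliers, and we show that it does not.
Let the lower level be $C^2$ and geodesically convex with quadratic growth on bounded sets, and let the upper level be strongly geodesically convex.
The best distance to the optimistic solution that $K$ steps can guarantee is $\exp(-\Theta(\sqrt K))$ in Euclidean space.
It is $\Theta(1/K)$ on every other symmetric Hadamard manifold, including the positive definite matrices.
For every growth order of the upper level, we determine the optimal dependence on the accuracy, both in Euclidean space and over Hadamard manifolds with a given curvature bound.
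The upper bounds hold at the last iterate of a pulsed schedule, and the lower bounds hold for all bounded nonnegative stepsizes and multipliers.
Adding a geodesic extrapolation restores the Euclidean rates.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian Optimization, Bilevel Optimization, Gradient Aggregation, Lower Bounds, Hadamard Manifolds

\section{Introduction}\label{sec:intro}
\emph{Bilevel optimization} minimizes an upper-level objective $F(\x,\y)$ subject to $\y$ minimizing a lower-level objective $f(\x,\cdot)$.
When the lower level has many minimizers, the optimistic formulation takes the one that is best for $F$.
Evaluating the optimistic value at a single $\x$ is then a nested problem.
With $\Psi:=F(\x,\cdot)$ and $\psi:=f(\x,\cdot)$, it reads
\begin{equation}\label{P}
\vp:=\min_{\y\in\cS}\Psi(\y),\qquad \cS:=\arg\min_{\y\in\cN}\psi(\y).
\end{equation}
In \emph{Riemannian bilevel optimization} the space $\cN$ is a manifold, such as the symmetric positive definite (SPD) matrices with the affine-invariant metric.

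Chen, Xu, Ying and Zeng~\cite{chen} solve~\eqref{P} by the inner loop of \emph{Riemannian Bilevel Descent Aggregation} (RBDA), a manifold version of the method of Liu et al.~\cite{liu}.
This loop has the form
\begin{equation}\label{agg}
\y_{k+1}=\Exp_{\y_k}\bigl(-a_k\,\cG\psi(\y_k)-\lambda_k\,\cG\Psi(\y_k)\bigr),\qquad a_k,\lambda_k\ge0,
\end{equation}
where $\cG$ is the Riemannian gradient.
They take $a_k$ constant and $\lambda_k$ of order $k^{-\theta}$ with $\theta\in(\tfrac12,1)$.
On a Hadamard manifold, under geodesic convexity and quadratic growth of $\psi$, they bound the upper-level error by $O(k^{-(1-\theta)})$ at some index in $[k/2,k]$.
They point out that the curvature affects their constants and leaves their exponents unchanged.

This paper asks whether that is a property of the update~\eqref{agg} or only of the schedule.
The answer depends on what lower-level steps do to the projection of the iterate onto $\cS$.
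In Euclidean space, a $C^2$ convex function with quadratic growth on bounded sets is invariant under translation along $\cS$, so these steps leave the projection fixed.
If the curvature may be as low as $-b^2$, a descent that starts at distance $r$ from $\cS$ can move the projection by an amount of order $br^2$.
We show that the drift is never larger, and that it determines the best rate of~\eqref{agg}.

\subsection{Related work}
\textbf{Simple bilevel optimization}
In Euclidean space, \eqref{agg} is iteratively regularized gradient descent~\cite{solodov}.
Rates for decaying multipliers are given in~\cite{merchav,bot}.
Under quadratic growth, the best bounds that we know for regularization methods are those of Song et al.~\cite{song}.
Their accelerated method brings both objective gaps below $\eps$ in $\tilde O(\eps^{-1/4})$ iterations for a strongly convex upper level, and in $\tilde O(\eps^{-3/4})$ iterations for a convex one.
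Bisection needs $\tilde O(\eps^{-1/2})$ iterations in a different oracle model~\cite{wang}.
These results allow nonsmooth composite objectives, whereas ours use the $C^2$ assumption of~\cite{chen}.
Our methods have no momentum, and we claim no improvement on the accelerated Euclidean bounds for a merely convex upper level.
For nonconvex lower levels, Masiha et al.~\cite{masiha} perform the selection by sampling.

\noindent\textbf{Nested steps}
When $\psi$ is the quadratic consensus penalty of a network, \eqref{agg} is decentralized gradient descent.
In that setting, inserting many consensus steps between two gradient steps is an established idea~\cite{jakovetic,berahas}.
In particular, NEAR-DGD$^+$~\cite{berahas} needs $O(\log^2(1/\eps))$ rounds for strongly convex objectives.
Our pulsed schedule uses the same idea, and its Euclidean upper bound is a direct extension of that result.
Jakoveti\'c et al.~\cite{jakovetic} also give a lower bound of order $k^{-2/3}$ for polynomially decaying stepsizes.
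Our extrapolation is a form of the ravine step of Gelfand and Tsetlin~\cite{gelfand}.
Davis et al.~\cite{davis} analyze a related alternation of short and long steps.

\noindent\textbf{Geometry of the lower level}
Rebjock and Boumal~\cite{rebjock} prove that the minimizers of a $C^2$ function with quadratic growth form a submanifold, and global consequences are developed in~\cite{bcr}.
For stochastic gradient descent on nonconvex losses, a varying normal Hessian is known to turn normal perturbations into a drift along such a submanifold~\cite{li}.
Our lower bounds use this mechanism, which negative curvature makes compatible with convexity.
Negative curvature is also known to obstruct acceleration on large domains~\cite{hamilton,criscitiello}.
Those lower bounds concern general first-order methods.
Ours concern~\eqref{agg} only, and they change the dependence on $\eps$ on a domain of fixed size.

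\subsection{Contributions and Organization}
The results of this paper are the following.
\begin{itemize}[label=--,leftmargin=*]
\item We give a schedule of isolated pulses for~\eqref{agg}.
Under the assumptions of~\cite{chen}, it improves the exponents obtained there, and its guarantee holds at the last iterate.
\item We prove lower bounds for all bounded nonnegative coefficients.
They match the upper bounds in their dependence on the accuracy, and they separate the flat case from the curved one (Table~\ref{tab:rates}).
For a strongly convex upper level, the separation holds on each nonflat symmetric Hadamard manifold.
\item We show that one geodesic extrapolation per pulse removes the loss due to curvature.
For a strongly convex upper level, this solves~\eqref{P} with $O(\log^2(1/\eps))$ gradient evaluations.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
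\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Growth of $\Psi$ on $\cS$} & \textbf{Bound of~\cite{chen}} & \textbf{Optimal, curved} & \textbf{Optimal, flat}\\
\midrule
order $p=2$ & $O(\eps^{-1/(1-\theta)})$ & $\Theta(\eps^{-1/2})$ & $\Theta(\log^2(1/\eps))$\\
order $p\in(2,\infty)$ & $O(\eps^{-1/(1-\theta)})$ & $\Theta(\eps^{-2+3/p})$ & $\Theta(\eps^{-1+2/p}\log(1/\eps))$\\
none ($p=\infty$) & $O(\eps^{-1/(1-\theta)})$ & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-1}\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of steps of~\eqref{agg} to an $\eps$-optimistic point, when $\psi$ has quadratic growth on bounded sets.
Here $1/(1-\theta)>2$.
The curved column is the worst case over Hadamard manifolds with curvature at least $-b^2$, for any fixed $b>0$.}
\label{tab:rates}
\end{table}

\noindent
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg} describes the two methods.
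Section~\ref{sec:analysis} states the results, and Section~\ref{sec:concl} concludes.
The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
A \textbf{Hadamard manifold} is a complete, simply connected Riemannian manifold of nonpositive sectional curvature.
We write $\rd$ for its distance, $\cT_\y\cN$ for its tangent spaces and $\Hess$ for the Riemannian Hessian.
A function is \textbf{g-convex} if it is convex along geodesics.
A manifold is \textbf{symmetric} if the geodesic reflection at each point is an isometry.
Euclidean spaces, hyperbolic spaces and the SPD matrices are symmetric Hadamard manifolds.

Let $\cN$ be a Hadamard manifold with curvature in $[-b^2,0]$.
We use the following standard facts~\cite{bridson,lee}.
Balls are g-convex, and each map $\Exp_\y^{-1}$ is nonexpansive.
The projection onto a closed g-convex set is nonexpansive, and the distance to such a set is g-convex.
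For $h:=\rd(\cdot,\bo)$, Hessian comparison and $t\coth t\le1+t$ give
\begin{equation}\label{hesscmp}
0\preceq\Hess h\preceq(b+1/h)\,\mathrm{Id}\qquad\text{on }\cN\setminus\{\bo\}.
\end{equation}
If $\rd(\y,\z)\le2\rho$ and $v\in\cT_\y\cN$, then by~\cite[Lemma~5]{zhang}
\begin{equation}\label{cmp}
\rd^2(\Exp_\y v,\z)\le\rd^2(\y,\z)-2\langle v,\Exp_\y^{-1}\z\rangle+\zeta\|v\|^2,
\end{equation}
where $\zeta:=2\rho b\coth(2\rho b)\le1+2\rho b$, with $\zeta:=1$ for $b=0$.

We write $\psi^*:=\min\psi$, $P$ for the projection onto $\cS$, and $\Sopt$ for the solution set of~\eqref{P}.

\begin{definition}
A point $\y$ is \textbf{$\eps$-optimistic} if $\rd(\y,\cS)\le\eps$ and $\Psi(P\y)-\vp\le\eps$.
\end{definition}

On a bounded set, such a point satisfies $\psi(\y)-\psi^*=O(\eps^2)$ and $|\Psi(\y)-\vp|=O(\eps)$.
Evaluating $\Psi$ at $P\y$ prevents infeasibility from compensating for a poor selection.

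\section{Pulsed Descent Aggregation}\label{sec:alg}
In this section, we fix $a_k=a$ and write one step of~\eqref{agg} as
$$
T_\lambda(\y):=\Exp_\y\bigl(-a\,\cG\psi(\y)-\lambda\,\cG\Psi(\y)\bigr).
$$
In the notation of~\cite{chen}, $a=s(1-\mu)$ and $\lambda_k=s\mu\alpha_k$.
The map $T_0$ is a plain lower-level step.

\subsection{Pulses and extrapolation}
A \emph{pulsed cycle} takes one step with multiplier $\eta$ and then $m$ plain steps,
\begin{equation}\label{pulse}
\y\ \mapsto\ T_0^m(T_\eta(\y)).
\end{equation}
It approximates a gradient step of stepsize $\eta$ for the restriction of $\Psi$ to $\cS$.
A sequence of such cycles is an instance of~\eqref{agg}.

An \emph{extrapolated cycle} uses a much smaller pulse $\lambda$ and prolongs the resulting displacement,
\begin{equation}\label{extra}
\y':=T_0^m(T_\lambda(\y)),\qquad \y\ \mapsto\ T_0^m\Bigl(\Exp_\y\bigl(\tfrac{\eta}{\lambda}\Exp_\y^{-1}\y'\bigr)\Bigr).
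\end{equation}
It uses only gradients of the two objectives, but it is not an instance of~\eqref{agg}.

\begin{algorithm}[ht]
\caption{Pulsed descent aggregation, with optional extrapolation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\y_0$, stepsize $a$, stages $(\eta_i,N_i)_{i<I}$, integers $m_0$ and $m$, and $\lambda$ if~\eqref{extra} is used
\State $\y\gets T_0^{m_0}(\y_0)$
\For{$i=0$ to $I-1$}
\State apply $N_i$ cycles~\eqref{pulse}, or $N_i$ cycles~\eqref{extra}, to $\y$ with $\eta=\eta_i$
\EndFor
\State \textbf{Output:} $T_0^{m_0}(\y)$
\end{algorithmic}
\end{algorithm}

\subsection{Multipliers}
The schedule depends on the accuracy $\eps$, on a small constant $\omega\in(0,1)$, and on the quantities $\rho,G_F,p,\beta$ of Section~\ref{sec:setting}.
Stage $i$ halves the bound $U_i:=2^{-i}\max\{1,\rho G_F\}$ on the upper-level gap, and $I$ is the first index with $U_I\le\eps$.
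For $i<I$, and with $1/\infty:=0$, we set
\begin{equation}\label{sched}
\phi_i:=\omega^2\eps^{1/4}U_i^{3/4-1/p},\qquad
\eta_i:=\begin{cases}\dfrac{\omega\phi_i}{\beta+\phi_i}&\text{for~\eqref{pulse}},\\[2mm] \omega&\text{for~\eqref{extra}},\end{cases}
\qquad N_i:=\Bigl\lceil\frac{U_i^{2/p-1}}{\omega\eta_i}\Bigr\rceil .
\end{equation}
Here $\phi_i$ is the gradient error that stage $i$ tolerates.
In~\eqref{extra} we take $\lambda:=\omega^4\eps$.
The integers $m_0$ and $m$ are $O(\log(1/\eps))$, and they are specified in the proofs.

\section{Convergence Analysis}\label{sec:analysis}
Section~\ref{sec:setting} lists the assumptions, and Section~\ref{sec:results} contains the four theorems.
All of them concern the inner problem~\eqref{P}.

\subsection{Setting and assumptions}\label{sec:setting}
We consider three questions.
The first is how fast~\eqref{agg} can be made by the choice of its multipliers.
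The second is whether the curvature limits every such choice.
The third is whether this limit belongs to the update or to the problem.

Throughout, $\psi$ and $\Psi$ are $C^2$.
We fix $\by\in\Sopt$ and let $\bB$ be the closed ball of radius $\rho$ about $\by$.

\begin{assumption}\label{as1}
$\cN$ is a Hadamard manifold with curvature in $[-b^2,0]$, where $b\in[0,1]$.
The function $\psi$ is g-convex on $\cN$, and $\rd(\y_0,\by)\le\rho_0<\rho$.
\end{assumption}

The condition $b\le1$ is a normalization.
Multiplying the metric and both objectives by the same constant does not change~\eqref{agg}.

\begin{assumption}\label{as2}
$\|\Hess\psi\|\le L_f$ within distance $2\rho$ of $\by$.
On $\bB$ we have $\|\cG\Psi\|\le G_F$ and $\|\Hess\Psi\|\le L_F$.
The function $\Psi$ is g-convex on $\cS\cap\bB$.
\end{assumption}

\begin{assumption}\label{as3}
$\rd^2(\y,\cS)\le c\,(\psi(\y)-\psi^*)$ on $\bB$.
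The number $R\in[\rho,\infty]$ is such that an inequality of this form, with some constant, holds near each $\z\in\cS$ with $\rd(\z,\by)<R$.
\end{assumption}

The value $R=\rho$ is always admissible, and $R=\infty$ is admissible when $\psi$ has quadratic growth on every bounded set.
The constants outside $\bB$ do not enter our bounds.
We define the \emph{drift constant}
$$
\beta:=b+1/R .
$$

\begin{assumption}\label{as4}
Either $p=\infty$, or $p\in[2,\infty)$ and $\Psi(\z)-\vp\ge c'\,\rd^p(\z,\Sopt)$ on $\cS\cap\bB$ for some $c'>0$.
\end{assumption}

With $R=\rho$, these assumptions follow from those of the rate theorem of~\cite[Sec.~4.2]{chen}, since growth of order less than $2$ implies growth of order $2$ on $\bB$.
That theorem also needs $\Psi$ to be g-convex on all of $\bB$.

We fix a stepsize $0<a\le1/(2\zeta L_f)$ and a cap $\lambda_{\max}>0$ on the multipliers.
We call $\rho,\rho_0,L_f,L_F,G_F,c,c',p,a,\lambda_{\max}$ the \emph{data}.
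They do not include $b$, $R$ or the dimension.
Finally, let
$$
\Lambda_2(\eps):=\log(1/\eps),\qquad \Lambda_p(\eps):=\eps^{-1+2/p}\quad\text{for }2<p\le\infty .
$$

\subsection{Convergence and lower bounds}\label{sec:results}
We begin with the first question.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as1}--\ref{as4} hold, and let $\eps\in(0,\frac12]$.
There are $\omega,m_0,m$, depending only on the data, $\beta$ and $\eps$, for which Algorithm~\ref{alg} with the cycle~\eqref{pulse} has multipliers in $[0,\lambda_{\max}]$ and ends at an $\eps$-optimistic point $\y_K\in\bB$, with
\begin{equation}\label{upper}
K\le C\Bigl(\Lambda_p(\eps)+\beta\,\eps^{-2+3/p}\Bigr)\log\Bigl(2+\frac1{\beta+\eps}\Bigr).
\end{equation}
The constant $C$ depends only on the data.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
For fixed $\beta>0$ the logarithm in~\eqref{upper} is bounded.
For $p<\infty$, a budget of $K$ steps therefore gives
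$$
|\Psi(\y_K)-\vp|=O\bigl(K^{-p/(2p-3)}\bigr),\qquad \rd(\y_K,\Sopt)=O\bigl(K^{-1/(2p-3)}\bigr).
$$
The corresponding exponents in~\cite{chen} are smaller than $1/2$ and $1/(2p)$.
A last-iterate rate for $\Psi$ is left open there.
Theorem~\ref{th:upper} provides one for the same update, with a different schedule that is tuned to the budget.

The next theorem answers the second question.

\begin{theorem}\label{th:lower}
For each $p\in[2,\infty]$ there are $C,\eps_0>0$ with the following property.
For all $b\in[0,1]$ and $\eps\in(0,\eps_0]$, there is a problem on a surface that satisfies Assumptions~\ref{as1}--\ref{as4} with $R=\infty$, with the other constants depending only on $p$, and with $\Psi$ g-convex on $\bB$, for which the following hold.
If $a_k,\lambda_k\in[0,1]$ are arbitrary and the iterate $\y_K$ of~\eqref{agg} is $\eps$-optimistic, then
\begin{enumerate}[label=\textup{(\roman*)}]
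\item $K\ge C^{-1}\bigl(\Lambda_p(\eps)\log(1/\eps)+b\,\eps^{-2+3/p}\bigr)$;
\item $K\ge C^{-1}\eps^{-3/2+5/(2p)}$ if $\{\lambda_k\}$ is nonincreasing.
\end{enumerate}
For $p<\infty$ the problem does not depend on $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
The problem is fixed before the coefficients, so they may be chosen with full knowledge of it.
Any finite cap on them reduces to the cap $1$ by scaling the objectives.
In particular, the theorem covers the clipped Barzilai--Borwein stepsizes used in~\cite{chen}.

For $R=\infty$, the bounds~\eqref{upper} and~(i) differ by at most a constant and a factor $\log(2+1/b)$ in the curvature term.
This proves the last two columns of Table~\ref{tab:rates}.
Statement~(ii) shows that no nonincreasing schedule attains the flat rate.
The condition $R=\infty$ is needed for the flat column: if quadratic growth is assumed on $\bB$ alone, then~(i) holds with $b$ replaced by $1$ on the Euclidean plane.
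This is shown at the end of Appendix~\ref{app:lower}.

The surface in Theorem~\ref{th:lower} is constructed for the purpose.
For $p=2$, the obstruction is also present on the manifolds used in applications.

\begin{theorem}\label{th:sym}
Let $\cN$ be a symmetric Hadamard manifold that is not flat.
There are a smooth g-convex $\psi$ with $\psi-\psi^*\ge\rd^2(\cdot,\cS)/16$ on $\cN$, points $\y^\sharp,\y_0\in\cN$, and $C>0$ with the following property.
For $\Psi:=\rd^2(\cdot,\y^\sharp)/8$ and all $a_k,\lambda_k\in[0,1]$, the iterates of~\eqref{agg} satisfy
$$
\rd(\y_K,\Sopt)\ge\frac1{CK}\qquad\text{for every }K\ge1 .
$$
\end{theorem}

The proof is in Appendix~\ref{app:sym}.
A strongly g-convex $\Psi$ satisfies Assumption~\ref{as4} with $p=2$.
For $R=\infty$, Theorems~\ref{th:upper}--\ref{th:sym} thus give a dichotomy among symmetric Hadamard manifolds of dimension at least two.
The optimal worst-case distance after $K$ steps is $\exp(-\Theta(\sqrt K))$ on the flat ones and $\Theta(1/K)$ on all others.

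The last theorem answers the third question.

\begin{theorem}\label{th:extra}
Let Assumptions~\ref{as1}--\ref{as4} hold with $R=\rho$, and let $\eps\in(0,\frac12]$.
There are $\omega,m_0,m$, depending only on the data and $\eps$, for which Algorithm~\ref{alg} with the cycle~\eqref{extra} returns an $\eps$-optimistic point after at most $C\Lambda_p(\eps)\log(1/\eps)$ evaluations of $\cG\psi$ and $C\Lambda_p(\eps)$ evaluations of $\cG\Psi$.
The constant $C$ depends only on the data.
\end{theorem}

The proof is in Appendix~\ref{app:extra}.
A pulse $\lambda$ produces a useful displacement of order $\lambda$ and a drift of order $\lambda^2$, so a small pulse finds an accurate direction.
Since $\cS$ is totally geodesic, this direction can be followed for a long step without leaving the vicinity of $\cS$.

\section{Conclusion}\label{sec:concl}
We determined the best dependence on the accuracy that the aggregated inner loop can achieve by the choice of its coefficients.
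Pulsed multipliers attain it, and it is worse in the presence of negative curvature.
The loss comes from a drift along the lower-level solution set, and geodesic extrapolation removes it.

Our schedules use the problem constants and the exponential map, and we have not tested them numerically.
We do not analyze the hypergradient or the outer iteration.
For $p>2$ the curved lower bound is a worst case over manifolds, and the optimal exponent on a given symmetric space remains open.
We also do not know whether Theorem~\ref{th:sym} holds on every nonflat Hadamard manifold.

\appendix
\section{Proofs for the Convergence Analysis}\label{app}

\subsection{Auxiliary lemmas}\label{app:lemmas}
In this subsection, Assumptions~\ref{as1}--\ref{as4} hold and $C$ denotes constants that depend only on the data.
Let $\Delta:=(\rho-\rho_0)/4$.
For $i=1,2,3$, let $B^{(i)}$ be the closed ball of radius $\rho_0+i\Delta$ about $\by$.
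Since $P$ is nonexpansive and fixes $\by$, it maps every ball about $\by$ into itself.

\begin{lemma}\label{lem:S}
Let $O:=\{\y:\rd(\y,\by)<R\}$.
Then $\cS\cap O$ is a submanifold without boundary.
A geodesic that starts tangent to it stays in $\cS$ for as long as it stays in $O$.
\end{lemma}

\begin{proof}
If a $C^2$ function has quadratic growth near a minimizer $\z$, its minimizers form a $C^1$ submanifold near $\z$~\cite[Props.~2.4 and~2.8, Thm.~2.16]{rebjock}.
Let $\z\in\cS\cap O$.
Since $\cS$ is g-convex, $\Exp_\z^{-1}(\cS)\subset\cT_\z\cS$.
Near $0$, the left side is a submanifold of the same dimension as the right side, so it contains a neighborhood of $0$ in $\cT_\z\cS$.
Hence tangent geodesics stay in $\cS$ for a short time.
As $\cS$ is closed, this continues until they leave $O$.
\end{proof}

For $\z\in\cS\cap B^{(3)}$, let $g(\z)$ be the orthogonal projection of $\cG\Psi(\z)$ onto $\cT_\z\cS$, and set
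$$
u(\z):=\Psi(\z)-\vp\ge0,\qquad E_\lambda(\z):=\Exp_\z(-\lambda g(\z)).
$$
The next lemma is the usual estimate for a plain step, as in~\cite[App.~A.1]{chen}.

\begin{lemma}\label{lem:plain}
Let $q:=e^{-a/(2c)}$.
For $\y\in\bB$ and $\z\in\cS\cap\bB$,
$$
a\|\cG\psi(\y)\|\le\rd(\y,\cS),\qquad \rd(T_0\y,\z)\le\rd(\y,\z),\qquad \rd(T_0\y,\cS)\le q\,\rd(\y,\cS).
$$
\end{lemma}

\begin{proof}
Since $\cG\psi(P\y)=0$, we have $\|\cG\psi(\y)\|\le L_f\rd(\y,\cS)\le L_f\rho$, which gives the first claim.
A gradient step of stepsize $1/L_f$ from $\y$ thus stays within $2\rho$ of $\by$, and the descent lemma gives $\|\cG\psi(\y)\|^2\le2L_f(\psi(\y)-\psi^*)$.
By~\eqref{cmp}, g-convexity and $2\zeta aL_f\le1$,
$$
\rd^2(T_0\y,\z)\le\rd^2(\y,\z)-a(\psi(\y)-\psi^*).
$$
This is the second claim.
Taking $\z=P\y$ and using Assumption~\ref{as3} gives the third.
\end{proof}

The following lemma bounds the drift.
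It measures displacement along $\cS$ by the distance to a remote point of $\cS$.
This distance is nearly affine, and lower-level steps do not increase it to first order.

\begin{lemma}\label{lem:drift}
Let $\z:=P\y\in B^{(2)}$ and $r:=\rd(\y,\cS)$, and suppose that $r,\lambda\in[0,\Delta/(2+G_F)]$.
For every $m\ge0$, the point $\y':=T_0^m(T_\lambda\y)$ lies in $B^{(3)}$, and
\begin{align}
\rd(\y',\cS)&\le C_1q^m(r+\lambda),\label{normal}\\
\rd(P\y',E_\lambda\z)&\le C_1\bigl(\beta(r+\lambda)^2+\lambda r\bigr),\label{drift}
\end{align}
where $C_1\ge1$ depends only on the data.
\end{lemma}

\begin{proof}
Let $\w_0=\y,\w_1,\dots,\w_{m+1}=\y'$ be the iterates, with $\w_{j+1}=\Exp_{\w_j}v_j$.
By Lemma~\ref{lem:plain}, $\|v_0\|\le r+\lambda G_F$, so $\rd(\w_1,\z)\le2r+\lambda G_F\le\Delta$.
The same lemma then gives, for $j\ge1$,
$$
\rd(\w_j,\z)\le\Delta,\qquad \|v_j\|\le\rd(\w_j,\cS)\le q^{j-1}(2r+\lambda G_F).
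$$
This proves~\eqref{normal} and $\sum_j\|v_j\|^2\le C(r+\lambda)^2$.
The points $\w_j$, $\z':=P\y'$ and $\z^+:=E_\lambda\z$ all lie in $B^{(3)}$, and $\z^+\in\cS$ by Lemma~\ref{lem:S}.

Assume $\z'\ne\z^+$, and fix $R'\in(\rho-\Delta,R)$.
Prolong the geodesic from $\z'$ through $\z^+$ to a point $\bo$ with $\rd(\bo,\by)=R'$.
By convexity of balls and Lemma~\ref{lem:S}, $\bo\in\cS$.
Let $h:=\rd(\cdot,\bo)$, so that
$$
\rd(\z',\z^+)=h(\z')-h(\z^+).
$$
By~\eqref{hesscmp}, $0\preceq\Hess h\preceq\beta'\,\mathrm{Id}$ on $B^{(3)}$, where $\beta':=b+1/(R'-\rho+\Delta)$.
Since $\bo$ minimizes the g-convex function $\psi$, we have $\langle\cG h,\cG\psi\rangle\ge0$ there.
With $H:=\langle\cG h,\cG\Psi\rangle$, we obtain
\begin{align*}
h(\z')\le h(\y')&\le h(\y)-\lambda H(\y)+\tfrac{\beta'}2\textstyle\sum_j\|v_j\|^2,\\
h(\y)&\le h(\z)+\tfrac{\beta'}2r^2,\\
h(\z^+)&\ge h(\z)-\lambda H(\z).
\end{align*}
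The first line uses nonexpansiveness of $P$ and Taylor's formula along each step.
For the other two, note that $\cG h(\z)\in\cT_\z\cS$, because the segment from $\z$ to $\bo$ lies in $\cS$.
The second line then follows from $\Exp_\z^{-1}\y\perp\cT_\z\cS$.
The third follows from g-convexity of $h$ and $\langle\cG h(\z),g(\z)\rangle=H(\z)$.

On $B^{(3)}$ we have $\|\cG H\|\le L_F+\beta'G_F$.
Combining the three lines gives
$$
\rd(\z',\z^+)\le C\beta'(r+\lambda)^2+(L_F+\beta'G_F)\lambda r .
$$
As $R'\uparrow R$, the constant $\beta'$ tends to $b+1/(R-\rho+\Delta)\le\rho\beta/\Delta$.
Since $\beta\le1+1/\rho$, this proves~\eqref{drift}.
\end{proof}

It remains to analyze inexact gradient descent on $\cS$.
From~\eqref{sched} and $U_i>\eps$ we have
\begin{equation}\label{phi}
\omega^2\eps\le\phi_i\le\omega^2U_i^{1-1/p},\qquad 0<\eta_i\le\omega .
\end{equation}

\begin{lemma}\label{lem:progress}
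The following holds whenever $\omega$ is below a threshold depending only on the data.
Let $\z_0,\dots,\z_J\in\cS$ with $\rd(\z_0,\by)\le\rho_0$, and let the $J=\sum_{i<I}N_i$ transitions be grouped into consecutive stages of lengths $N_i$.
Suppose that each transition $j$ of stage $i$ satisfies
\begin{equation}\label{inexact}
\z_0,\dots,\z_j\in B^{(1)}\quad\Longrightarrow\quad\rd(\z_{j+1},E_{\eta_i}\z_j)\le\eta_i\phi_i .
\end{equation}
Then all $\z_j$ lie in $B^{(1)}$, and $u(\z_J)\le\eps$.
\end{lemma}

\begin{proof}
Let $\z\in\cS\cap B^{(1)}$ and $L:=\max\{L_F,G_F/\Delta\}$.
The point $E_{1/L}\z$ lies in $\cS\cap B^{(2)}$, so the descent lemma gives $\|g(\z)\|^2\le2Lu(\z)$.
By~\eqref{cmp} and convexity of $\Psi$ on $\cS\cap\bB$,
\begin{equation}\label{fejer}
\rd^2(E_\eta\z,\by)\le\rd^2(\z,\by)-2\eta(1-\zeta L\eta)u(\z)\le\rd^2(\z,\by)\qquad\text{for }0\le\eta\le1/(\zeta L).
\end{equation}
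Since $N_i\eta_i\le CU_i^{2/p-1}/\omega$, the errors in~\eqref{inexact} add up to at most
$$
\sum_{i<I}N_i\eta_i\phi_i\le C\omega\sum_{i<I}U_i^{1/p}(\eps/U_i)^{1/4}\le C\omega\le\Delta
$$
for small $\omega$.
Induction with~\eqref{inexact} and~\eqref{fejer} shows that all $\z_j$ lie in $B^{(1)}$.

Let $X:=\Sopt\cap\bB$ and $\z\in\cS\cap B^{(1)}$.
Convexity gives $u(\z)\le\|g(\z)\|\,\rd(\z,X)$, and $\rd(\z,X)\le\rho$.
The points of $\Sopt\setminus X$ are at distance at least $\Delta$ from $\z$, so $\rd(\z,X)\le(\rho/\Delta)\rd(\z,\Sopt)$.
With Assumption~\ref{as4}, we obtain for every $p\in[2,\infty]$ a constant $\nu>0$, depending only on the data, such that
$$
\|g(\z)\|\ge\nu\,u(\z)^{1-1/p}.
$$

Consider a transition $\z\to\z'$ of stage $i$, and omit the index $i$.
The vector $v:=\Exp_\z^{-1}\z'$ lies in $\cT_\z\cS$, and $\|v+\eta g(\z)\|\le\eta\phi$ by~\eqref{inexact}.
For $\eta L_F\le1$,
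$$
u(\z')\le u(\z)+\langle g(\z),v\rangle+\frac{\|v\|^2}{2\eta}\le u(\z)-\frac\eta2\bigl(\|g(\z)\|^2-\phi^2\bigr).
$$
If $u(\z)\ge U/4$, then by~\eqref{phi} the decrease is at least
$$
\tfrac\eta2\bigl(\nu^2/16-\omega^4\bigr)U^{2-2/p}\ge\omega\eta U^{2-2/p}\ge U/N
$$
for small $\omega$.
If $u(\z)<U/4$, then $u(\z')\le U/4+\omega^5U^{2-2/p}/2\le U/2$ for small $\omega$.
Hence a stage that starts with $u\le U$ reaches $u\le U/2$ and stays there.
Since $u(\z_0)\le\rho G_F\le U_0$, we conclude that $u(\z_J)\le U_I\le\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}
\begin{proof}
Fix $\omega$ as in Lemma~\ref{lem:progress} with $\omega\le\min\{\lambda_{\max},\Delta/(2+G_F),1/(5C_1)\}$.
Set
$$
r_i:=\eta_i\min\{1,\beta+\phi_i\}=\min\{\eta_i,\omega\phi_i\}.
$$
Since $\phi_i/2\le\phi_{i+1}\le\phi_i$, we have $r_{i+1}\ge r_i/2$.
Let $m$ and $m_0$ be the least positive integers with
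$$
4C_1q^m\le\min\{1,\beta+\omega^2\eps\},\qquad \rho q^{m_0}\le\min\{r_0,\eps\}.
$$
Then $m+1\le C\log(2+1/(\beta+\eps))$ and $m_0\le C\log(1/\eps)$.

By Lemma~\ref{lem:plain}, the first cycle starts within $\rho_0$ of $\by$ and within $r_0$ of $\cS$.
Suppose that a cycle of stage $i$ starts at $\y$ with $P\y\in B^{(1)}$ and $\rd(\y,\cS)\le r_i$.
By Lemma~\ref{lem:drift} and~\eqref{phi}, its endpoint $\y'$ satisfies
\begin{gather*}
\rd(\y',\cS)\le2C_1q^m\eta_i\le r_i/2,\\
\rd(P\y',E_{\eta_i}P\y)\le C_1\eta_i(4\beta\eta_i+r_i)\le5C_1\omega\eta_i\phi_i\le\eta_i\phi_i .
\end{gather*}
By induction, the projections of the points between cycles satisfy~\eqref{inexact}.
We count the final $m_0$ steps as part of the last cycle, which is allowed because~\eqref{drift} holds for every $m$.
Lemma~\ref{lem:progress} gives $u(P\y_K)\le\eps$.
Lemma~\ref{lem:plain} gives $\y_K\in\bB$ and $\rd(\y_K,\cS)\le\rho q^{m_0}\le\eps$.

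Finally, $K=2m_0+(m+1)\sum_{i<I}N_i$, and
\begin{equation}\label{count}
\sum_{i<I}N_i\le C\sum_{i<I}U_i^{2/p-1}+C\beta\eps^{-1/4}\sum_{i<I}U_i^{3/p-7/4}\le C\Lambda_p(\eps)+C\beta\eps^{-2+3/p}.
\end{equation}
For $p=2$ the first sum equals $I\le C\log(1/\eps)$.
All other sums are geometric and dominated by their last term.
Since $m_0\le C\Lambda_p(\eps)$, this proves~\eqref{upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
The function $n^2/(1+\sigma t)$ is convex near the origin of the Euclidean plane, and its descent drifts in the variable $t$.
The next lemma extends it to a g-convex function whose solution set is a complete geodesic.

\begin{lemma}\label{lem:surface}
Let $b\in[0,1]$ and $\sigma:=b/24$.
There are a complete metric on $\br^2=\{(t,n)\}$ with curvature in $[-b^2,0]$ and a smooth g-convex $\psi\ge0$ with the following properties.
The zero set of $\psi$ is $\{n=0\}$, and $\psi$ has quadratic growth on bounded sets.
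The metric dominates the Euclidean one.
On $\{t\ge-6\}$ the two metrics coincide, and
$$
\psi(t,n)=\frac{n^2}{8(1+\sigma t)} .
$$
\end{lemma}

\begin{proof}
Choose smooth nondecreasing functions $h_1,h_2$ on $\br$ as follows.
Let $h_1=-1$ on $(-\infty,-\frac12]$, $h_1=0$ on $[-\frac14,\infty)$, and $h_1'\le8$.
Let $h_2(s)=-1/(1+s)$ for $s\ge-\frac12$, and $h_2\ge-3$ everywhere.
Set
$$
J(t):=\exp\int_0^{\sigma t}h_1,\qquad A(t):=\exp\int_0^{\sigma t}h_2,\qquad \psi:=\tfrac18A(t)n^2,
$$
and take the metric $dt^2+J(t)^2dn^2$.
It is complete because $J\ge1$.
Its curvature is $-J''/J=-\sigma^2(h_1'+h_1^2)(\sigma t)\in[-9\sigma^2,0]$.
Quadratic growth on bounded sets follows from $\rd((t,n),(t,0))\le J(t)|n|$.
For $t\ge-6$ we have $\sigma t\ge-\frac14$, so $J=1$ and $A=1/(1+\sigma t)$.

The nonzero Christoffel symbols are $\Gamma^t_{nn}=-JJ'$ and $\Gamma^n_{tn}=\Gamma^n_{nt}=J'/J$.
The Hessian form of $\psi$ therefore has the matrix
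$$
\frac14\begin{pmatrix}\frac12A''n^2&(A'-AJ'/J)\,n\\ (A'-AJ'/J)\,n&A+\frac12JJ'A'n^2\end{pmatrix}.
$$
Since $J'A'\ge0$, it is positive semidefinite provided that $AA''\ge2(A'-AJ'/J)^2$.
It suffices to have
$$
h_2'+h_2^2\ge2(h_2-h_1)^2 .
$$
On $[-\frac12,\infty)$ this holds because $h_2'=h_2^2$ and $h_2\le h_1\le0$.
On $(-\infty,-\frac12]$ it holds because $h_2\in[-3,-2]$, so that $|h_2-h_1|=|h_2|-1\le\frac23|h_2|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The problem.}
Take the surface and the function $\psi$ of Lemma~\ref{lem:surface}, with $\by=(0,0)$, $\y_0=(1,0)$, $\rho_0=1$ and $\rho=3$.
Define
\begin{align*}
\gamma&:=2^{-p-2},&\Phi(t)&:=\gamma|t|^p/p&&\text{if }p<\infty,\\
\gamma&:=2^{-8},&\Phi(t)&:=64\eps t^2+\tfrac43\gamma\,(t-\tfrac12)_+^3&&\text{if }p=\infty,
\end{align*}
where $\eps\le2^{-12}$.
In both cases $\Phi$ is convex and $C^2$, $\gamma\le\frac1{16}$, $\Phi'(1)\ge\gamma$, and $0\le\Phi'(t)\le t/16$ on $[0,2]$.
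On $\{t>-4\}$ let
$$
\Psi_0(t,n):=\Phi(t)+\frac{n^2}{2(4+t)}-\gamma n .
$$
This function is convex, and for $p=2$ it is strongly convex on $\bB$.
Set $\Psi:=\chi\Psi_0+1-\chi$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ on $\bB$ and is supported in the open disc of radius $4$.
Then $\Sopt=\{\by\}$ and $\vp=0$.
The ball of radius $2\rho$ is a Euclidean disc, on which $P(t,n)=(t,0)$.
Assumptions~\ref{as1}--\ref{as4} hold with $R=\infty$, $L_f=1$, $c=9$, $c'=\gamma/p$ for $p<\infty$, and with $L_F,G_F$ depending only on $p$.

\emph{The iterates.}
Write $\y_k=(t_k,n_k)$.
We claim that $t_k\ge0$, $0\le n_k\le6\gamma$ and $t_k+n_k\le2$ for all $k$.
Assume this at $k$, and put
$$
\xi_k:=\frac{a_kn_k}{4(1+\sigma t_k)},\qquad \xi_k':=\frac{\lambda_kn_k}{4+t_k},\qquad
D_k:=\frac{\sigma n_k\xi_k}{2(1+\sigma t_k)}+\frac{n_k\xi_k'}{2(4+t_k)} .
$$
The Euclidean step is
$$
t_{k+1}=t_k-\lambda_k\Phi'(t_k)+D_k,\qquad n_{k+1}=n_k-\xi_k-\xi_k'+\gamma\lambda_k .
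$$
It has $t_{k+1}\ge0$, so it stays in the flat half-plane and equals the step~\eqref{agg}.
From $0\le\xi_k\le n_k/4$ and $\lambda_kn_k/6\le\xi_k'\le n_k/4$ we obtain
\begin{equation}\label{nk}
n_k/2+\gamma\lambda_k\le n_{k+1}\le(1-\lambda_k/6)n_k+\gamma\lambda_k\le6\gamma .
\end{equation}
Since $D_k\le\xi_k+\xi_k'$, we also have $t_{k+1}+n_{k+1}\le t_k+n_k+\lambda_k(\gamma-\Phi'(t_k))$.
The right side is at most $t_k+n_k$ if $t_k\ge1$, and at most $1+7\gamma\le2$ otherwise.
This proves the claim.

\emph{A potential.}
Let $\tau_k:=t_k+\sigma n_k^2/8$.
We have
$$
n_{k+1}^2\ge n_k^2-2n_k(\xi_k+\xi_k')+\gamma^2\lambda_k^2,\qquad D_k\ge\tfrac\sigma4n_k\xi_k+\tfrac1{12}n_k\xi_k' .
$$
Using $\frac1{12}-\frac\sigma4\ge\frac1{16}$ and $\xi_k'\ge\lambda_kn_k/6$, we obtain
\begin{equation}\label{pot}
\tau_{k+1}\ge\tau_k-\lambda_k\Phi'(t_k)+\frac{\sigma\gamma^2}8\lambda_k^2+\frac1{96}\lambda_kn_k^2 .
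\end{equation}
In particular, $\tau_{k+1}\ge\frac{15}{16}\tau_k$.

\emph{The time needed to halve the potential.}
Let $\tau_K\le\ell\le\frac14$.
Let $k_1$ be the first index with $\tau_{k_1}\le\ell$, and let $k_0$ be the last earlier index with $\tau_{k_0}>2\ell$.
Set
$$
W_\ell:=\{k:k_0<k<k_1\},\qquad M:=\sum_{k\in W_\ell}\lambda_k,\qquad \Gamma:=\Phi'(2\ell)\le\ell/8 .
$$
For $k\in W_\ell$ we have $\ell<\tau_k\le2\ell$, and hence $\Phi'(t_k)\le\Gamma$.
Also $\tau_{k_0+1}\ge\frac32\ell$.
Summing~\eqref{pot} over $W_\ell$ gives
\begin{equation}\label{budget}
\frac\ell2+\frac{\sigma\gamma^2}8\sum_{k\in W_\ell}\lambda_k^2+\frac1{96}\sum_{k\in W_\ell}\lambda_kn_k^2\le\Gamma M .
\end{equation}
The first term gives $M\ge\ell/(2\Gamma)\ge4$.
The second term and $\sum\lambda_k^2\ge M^2/|W_\ell|$ then give
\begin{equation}\label{W1}
|W_\ell|\ge\frac{\sigma\gamma^2\ell}{16\,\Gamma^2}.
\end{equation}

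To use the third term, cut $W_\ell$ into consecutive blocks, closing a block as soon as its multipliers sum to at least $3$.
Each closed block has sum less than $4$, and the remainder has sum less than $3$.
The number $Z$ of closed blocks thus satisfies $Z\ge1$ and $M\le7Z$.
In a closed block of length $m$, consider the indices $k$ for which the earlier multipliers of the block sum to at least $1$.
The multipliers at these indices sum to at least $1$, and~\eqref{nk} gives $n_k\ge\gamma2^{-m}$ at each of them.
The block therefore contributes at least $\gamma^24^{-m}$ to $\sum\lambda_kn_k^2$.
Jensen's inequality and~\eqref{budget} give $\gamma^2Z\,4^{-|W_\ell|/Z}\le672\,\Gamma Z$, and so
\begin{equation}\label{W2}
|W_\ell|\ge\frac{\ell}{14\,\Gamma}\log_4\frac{\gamma^2}{672\,\Gamma}.
\end{equation}

If $\{\lambda_k\}$ is nonincreasing, then $n_k\ge\gamma\lambda_k$ for $k\ge1$ by~\eqref{nk}.
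The third term of~\eqref{budget} and $\sum\lambda_k^3\ge M^3/|W_\ell|^2$ give
\begin{equation}\label{W3}
|W_\ell|\ge\frac{\gamma\ell}{20\,\Gamma^{3/2}}.
\end{equation}

\emph{Conclusion.}
If $\y_K$ is $\eps$-optimistic, then $n_K\le\eps$ and $\Phi(t_K)\le\eps$.
For $p=\infty$ this gives $\tau_K\le\frac14$, and we take $\ell=\frac14$, so that $\Gamma=64\eps$.
For $p<\infty$ and small $\eps$ we may take $\ell=2(p\eps/\gamma)^{1/p}$, and $\Gamma=\gamma(2\ell)^{p-1}$.
In both cases $\ell$ is a constant multiple of $\eps^{1/p}$, and $\Gamma$ is a constant multiple of $\eps^{1-1/p}$.
Since $K\ge|W_\ell|$, inequality~\eqref{W1} gives the second term of~(i), and~\eqref{W3} gives~(ii).
For $p>2$, inequality~\eqref{W2} gives the first term of~(i).

For $p=2$, apply~\eqref{W2} to every level $\ell=2^{-j}$ between $2(2\eps/\gamma)^{1/2}$ and $\eps^{1/4}$.
The sets $W_\ell$ are disjoint.
For small $\eps$ there are at least $C^{-1}\log(1/\eps)$ of them, and each has at least $C^{-1}\log(1/\eps)$ elements.
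Hence $K\ge C^{-2}\log^2(1/\eps)$, which completes the proof.
\end{proof}

The same argument applies on the Euclidean plane with $R=\rho$ and $\sigma=1/24$.
On the disc of radius $9$, let $\psi$ be a regularized maximum of $n^2/(8(1+\sigma t))$ and $A_0(t^2+n^2-49)$.
For large $A_0$, it equals the first function on the disc of radius $6$ and the second outside the disc of radius $8$.
It thus extends to a smooth convex function on $\br^2$ whose solution set is a segment of $\{n=0\}$, and the iterates above are unchanged.

\subsection{Proof of Theorem~\ref{th:sym}}\label{app:sym}
We use two standard facts on a symmetric Hadamard manifold~\cite[Ch.~2]{eberlein}.
First, if it is not flat, it contains a complete totally geodesic plane $\mathbb H$ of constant negative curvature.
For SPD matrices, one may take the matrices $\operatorname{diag}(M,\mathrm{Id})$ with $M$ of size $2$ and $\det M=1$.
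Second, the union of the geodesics parallel to a given complete geodesic is a complete totally geodesic submanifold.
At a point of the given geodesic with unit tangent $e$, its tangent space is the kernel of the Jacobi operator $v\mapsto\mathrm{Rm}(v,e)e$.

\begin{proof}[Proof of Theorem~\ref{th:sym}]
After scaling the metric and the objectives, we may assume that $\mathbb H$ has curvature $-1$.
Let $\cS$ be a complete geodesic in $\mathbb H$, let $\by\in\cS$, and let $\cP$ be the union of the geodesics of $\cN$ parallel to $\cS$.
Set $r:=\rd(\cdot,\cS)$ and $w:=\rd(\cdot,\cP)$.
Both functions are g-convex, and their squares are smooth.

\emph{Curvature makes $r^2$ strictly convex away from $\cP$.}
Let $\mu_1\ge0$ be the smallest eigenvalue of $\Hess(r^2/2)$.
At $\by$ this Hessian is the projection onto $e^\perp$, so $\mu_1$ is simple and smooth near $\by$.
It vanishes on $\cP$, because $r$ is constant along parallel geodesics.
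Hence its gradient also vanishes on $\cP$ near $\by$.

In Fermi coordinates $(t,n)$ along $\cS$, the metric is Euclidean up to $O(|n|^2)$.
Its $tt$ entry is $1+Q(n)+O(|n|^3)$, where $Q(n):=-\langle\mathrm{Rm}(n,e)e,n\rangle\ge0$.
The form $\Hess(r^2/2)$ is half the Lie derivative of the metric along $\sum_in^i\partial_i$.
It therefore equals $\operatorname{diag}(0,\mathrm{Id})+O(|n|^2)$, with $tt$ entry $Q(n)+O(|n|^3)$.
First-order perturbation of a simple eigenvalue gives $\mu_1=Q(n)+O(|n|^3)$.
Thus the Hessian of $\mu_1$ at $\by$ is positive definite on $(\cT_{\by}\cP)^\perp$.
Taylor's formula along the geodesics normal to $\cP$ now gives a neighborhood $\mathcal U$ of $\by$ and $c_0>0$ with
\begin{equation}\label{strict}
\Hess(r^2)\succeq c_0w^2\,\mathrm{Id}\qquad\text{on }\mathcal U .
\end{equation}

\emph{The lower level.}
Pick $\bo\in\cS\setminus\{\by\}$ close to $\by$.
Let $\chi$ be a smooth function with compact support in $\mathcal U$ that depends only on $\rd(\cdot,\bo)$ and equals $\rd(\cdot,\bo)-\rd(\by,\bo)$ near $\by$.
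For $\sigma\in(0,1]$ with $\sigma|\chi|\le\frac12$, define
$$
\psi:=\tfrac1{16}\bigl(r^2+(1-\sigma\chi)w^2\bigr)\ge r^2/16 .
$$
Its zero set is $\cS$.
Let $v$ be a unit vector at a point outside $\cP$, and let $w_v$ be the derivative of $w$ along $v$.
Convexity of $w$ gives $\langle\Hess(w^2)v,v\rangle\ge2w_v^2$, so
$$
\bigl\langle\Hess\bigl((1-\sigma\chi)w^2\bigr)v,v\bigr\rangle\ge w_v^2-C\sigma w|w_v|-C\sigma w^2\ge-C'\sigma w^2,
$$
with $C,C'$ independent of $\sigma$.
This extends to $\cP$ by continuity, and the left side is nonnegative outside the support of $\chi$.
By~\eqref{strict}, $\psi$ is g-convex on $\cN$ for a small $\sigma$, which we now fix.

\emph{Reduction to $\mathbb H$.}
On $\mathbb H$ use Fermi coordinates $(t,n)$ with metric $\cosh^2\!n\,dt^2+dn^2$, with $\by=(0,0)$ and with $\bo$ at negative $t$.
For a small $\delta>0$, let $\y^\sharp:=(0,\delta)$ and $\y_0:=(\delta,0)$.
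Then $\Sopt=\{\by\}$.

At each point of $\cS$, the normal to $\cS$ in $\mathbb H$ is an eigenvector of the Jacobi operator with nonzero eigenvalue, so it is orthogonal to $\cP$.
Points of $\mathbb H$ therefore have the same projection onto $\cS$ and onto $\cP$.
Hence $w=r=|n|$ on $\mathbb H$, and the gradients of $r^2$, $w^2$, $\chi$ and $\Psi$ are tangent to $\mathbb H$.
All iterates stay in $\mathbb H$.

\emph{The iterates.}
Put $\hat n:=\sinh n$ and $\Omega:=\{t\ge0,\ 0\le\hat n\le2\delta,\ t+\hat n\le5\delta\}$.
On $\mathbb H$ we have $\psi=(2-\sigma\chi)n^2/16$, with $\chi(\by)=0$ and $\partial_t\chi(\by)=1$, and
$$
\cosh\rd(\cdot,\y^\sharp)=\cosh n\cosh\delta\cosh t-\sinh n\sinh\delta .
$$
Uniformly on $\Omega$, it follows that
\begin{align*}
\partial_t\psi&=-\tfrac\sigma{16}\hat n^2(1+O(\delta)),&\partial_n\psi&=\tfrac14\hat n\,(1+O(\delta)),\\
\partial_t\Psi&=\tfrac14t\,(1+O(\delta)),&\partial_n\Psi&=\tfrac14(\hat n-\delta)+O(\delta^3).
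\end{align*}
Consider one step of~\eqref{agg} from a point of $\Omega$, with coefficients $a,\lambda\in[0,1]$.
Its vector $v=(v^t,v^n)$ has norm $O((a+\lambda)\delta)$.
Along the corresponding geodesic, $\cosh^2\!n\;t'$ is constant and $\hat n''=\|v\|^2\hat n$.
The new point thus satisfies
$$
t^+=t+(1+O(\delta^2))v^t,\qquad \hat n^+=\hat n\cosh\|v\|+(1+O(\delta^2))v^n .
$$
Substituting the derivatives gives
\begin{align*}
t^+&=t+\tfrac\sigma{16}a\hat n^2(1+O(\delta))-\tfrac14\lambda t\,(1+O(\delta)),\\
\hat n^+&=\hat n-\tfrac14a\hat n\,(1+O(\delta))+\tfrac14\lambda\bigl(\delta-\hat n+O(\delta^2)\bigr).
\end{align*}
For a sufficiently small $\delta$, which we now fix, these imply
\begin{equation}\label{hyp}
t^+\ge\bigl(1-\tfrac\lambda2\bigr)t+\tfrac\sigma{20}a\hat n^2,\qquad
\hat n^+\ge\bigl(1-\tfrac a3-\tfrac\lambda4\bigr)\hat n+\tfrac15\lambda\delta ,
\end{equation}
as well as
$$
\hat n^+\le\hat n+\tfrac\lambda4(2\delta-\hat n),\qquad t^++\hat n^+\le t+\hat n+\lambda(\delta/3-t/5).
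$$
The last expression is at most $t+\hat n$ if $t\ge2\delta$, and at most $5\delta$ otherwise.
Hence all iterates lie in $\Omega$.

Let $\tau:=t+\sigma\hat n^2/20$ and $\kappa_0:=\sigma\delta^2/500$.
By~\eqref{hyp}, $(\hat n^+)^2\ge(1-\frac{2a}3-\frac\lambda2)\hat n^2+\lambda^2\delta^2/25$, and therefore
$$
\tau_{k+1}\ge\Bigl(1-\frac{\lambda_k}2\Bigr)\tau_k+\kappa_0\lambda_k^2\ge\max\Bigl\{\frac{\tau_k}2,\ \tau_k-\frac{\tau_k^2}{16\kappa_0}\Bigr\}.
$$
It follows that $1/\tau_{k+1}\le1/\tau_k+1/(8\kappa_0)$, so $\tau_K\ge(1/\delta+K/(8\kappa_0))^{-1}$.
Since $\tau\le C\,\rd(\cdot,\by)$ on $\Omega$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:extra}}\label{app:extra}
We first bound the error made in prolonging a geodesic.

\begin{lemma}\label{lem:prolong}
Let $\cN$ be a Hadamard manifold with curvature in $[-1,0]$.
Let $\gamma_0,\gamma_1:[0,1]\to\cN$ be geodesics, where $\gamma_0$ has speed at most $V$.
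Suppose that $0\le e\le\tau\le1$, $\tau>0$, and $\rd(\gamma_0(t),\gamma_1(t))\le e$ for $t\in\{0,\tau\}$.
Then $\rd(\gamma_0(1),\gamma_1(1))\le C_Ve/\tau$, where $C_V$ depends only on $V$.
\end{lemma}

\begin{proof}
Join $\gamma_0(t)$ to $\gamma_1(t)$ by a geodesic on $[0,1]$ for $t=0$ and for $t=\tau$.
Connecting corresponding points gives a smooth family of geodesics $\gamma_s$, $s\in[0,1]$, with speeds at most $V':=V+2$.
The Jacobi field $Y:=\partial_s\gamma_s$ has norm at most $e$ at times $0$ and $\tau$.
The function $\|Y\|$ is convex, so $\|Y\|\le e$ on $[0,\tau]$.
The Jacobi equation gives $\|Y''\|\le V'^2\|Y\|$.
Taylor's formula in a parallel frame yields $\|Y'(0)\|\le2e/\tau+V'^2e\tau/2$.
Gr\"onwall's inequality then gives $\|Y(1)\|\le C_Ve/\tau$, and we integrate over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extra}]
Recall that $\eta_i=\omega$ and $\lambda=\omega^4\eps$.
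Let $m=m_0$ be the least positive integer with $\rho q^m\le\lambda^2$.
Until $\omega$ is fixed below, the constants $C$ do not depend on it.

Suppose that a cycle starts at $\y$ with $\z:=P\y\in B^{(1)}$ and $\rd(\y,\cS)\le\lambda^2$, as the first one does.
For small $\omega$, Lemmas~\ref{lem:plain} and~\ref{lem:drift} give $\rd(\y',\cS)\le\lambda^2$ and $\rd(\y',E_\lambda\z)\le C\lambda^2$.
Apply Lemma~\ref{lem:prolong} to
$$
\gamma_0(t):=E_{t\omega}\z,\qquad \gamma_1(t):=\Exp_\y\bigl(t\tfrac\omega\lambda\Exp_\y^{-1}\y'\bigr),
$$
with $V=G_F$, $\tau=\lambda/\omega$ and $e=C\lambda^2$, which is at most $\tau$ for small $\omega$.
The extrapolated point $\w:=\gamma_1(1)$ satisfies $\rd(\w,E_\omega\z)\le C\lambda$.

By~\eqref{fejer}, $E_\omega\z\in\cS\cap B^{(1)}$.
Hence $\rd(\w,\cS)\le C\lambda$ and $\rd(P\w,E_\omega\z)\le C\lambda$, and both $\w$ and $P\w$ lie in $B^{(2)}$ for small $\omega$.
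By Lemma~\ref{lem:drift} with a zero pulse, any number of plain steps from $\w$ moves the projection by at most $C\lambda^2$.
The endpoint $\y''$ of the cycle therefore satisfies
$$
\rd(\y'',\cS)\le\rho q^m\le\lambda^2,\qquad \rd(P\y'',E_\omega\z)\le C\omega^4\eps\le\omega^3\eps\le\eta_i\phi_i ,
$$
where we used~\eqref{phi} and $C\omega\le1$.

Fix $\omega$ small enough for these estimates and for Lemma~\ref{lem:progress}, and count the final $m_0$ steps as part of the last cycle.
By induction~\eqref{inexact} holds, so the output is $\eps$-optimistic.
The number of cycles is at most $C\Lambda_p(\eps)$, by the computation~\eqref{count} without its second term.
Each cycle evaluates $\cG\Psi$ once and $\cG\psi$ at most $2m+1\le C\log(1/\eps)$ times, and the initial and final steps add $2m$ evaluations of $\cG\psi$.
\end{proof}

\end{document}
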